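# On-line Q-Learning: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A controller facing an unknown Markov decision process has two tasks: to find the best actions, and to keep its costs low while it searches. Cybenko, Gray and Moizumi showed that one strategy based on Q-learning can do both in the limit. This paper gives a short proof of their theorem, consisting of three applications of a single law of large numbers. Neither Watkins' convergence theorem nor the recurrence theory of Markov chains is assumed. The proof also gives more: the observed costs are asymptotically optimal on average at every state, including states that are transient under the optimal policy.

## 1 Introduction

A learning controller can be judged by what it comes to know or by what it pays. The two standards pull in opposite directions. To know the value of every action, the controller must keep trying all of them. To pay the optimal cost, it must almost always avoid the bad ones.

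Cybenko, Gray and Moizumi [2, Section 4] showed that both standards can be met asymptotically, provided some stationary policy makes the states a single recurrent class. Their theorem involves three matters.

- **Exploration** – Every action is tried infinitely often in every state.
- **Estimation** – The table of Q-values converges and identifies an optimal policy.
- **Performance** – The discounted costs actually paid after the visits to a state average out to the optimal cost-to-go of that state.

The proof in [2] alternates blocks of random actions with ever longer blocks of greedy ones. It introduces an auxiliary Markov chain, uses the cover time of that chain to set the block lengths, and splices the random blocks into one trajectory. Estimation is delegated to Watkins' theorem [12, 13].

Later work treats the first two matters in other ways. Singh, Jaakkola, Littman and Szepesvári [9] obtain exploration from occasional random actions and the conditional Borel–Cantelli lemma. Regehr and Ayoub [6] give an elementary proof of Watkins' theorem through the action-replay process. Closest to our treatment of estimation are Kara and Yüksel [3]. They use harmonic step sizes, split the error into three recursions, and finish with a sequence of shrinking bounds. As for performance, Singh, Chandak, Moulines, Borkar and Bambos [8] bound the regret of on-line Q-learning using concentration inequalities and Poisson equations. Their regret sums conditionally expected returns over all times, whereas [2] concerns realized returns at each individual state. We know of no proof of the full theorem other than the one in [2].

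Our observation is that, for a suitable strategy, each of the three matters concerns an average over a set of times chosen without knowledge of the future. One short lemma therefore handles them all. Table 1 compares the arguments.

| | Proof in [2] | Later work | This paper |
|---|---|---|---|
| Exploration | Auxiliary chain, cover time, splicing | Conditional Borel–Cantelli [9] | Average an indicator |
| Estimation | Watkins' theorem, cited | Action replay [6], error splitting [3] | Average the update targets |
| Performance | Time fractions, for states of positive optimal occupancy | A different criterion [8] | Average a one-step error, for all states |

Table 1: Ingredients of the Proofs

The individual devices have precedents. Exploration rates that decay with visit counts, and the spreading of infinite visits from a state to its successors, appear in [9]. Measuring the noise at the optimal value function appears in [3, 11]. Applying a martingale law of large numbers to the error in the optimality equation goes back to Mandl [4], and Schäl [7] treated discounted costs in expectation. The telescoping identity in our last step is familiar from temporal-difference learning [10]. Our contribution is the reduction of the whole theorem to one lemma, together with the extension to all states.

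Section 2 fixes the model and proves the lemma. Section 3 writes Q-learning as a running average. Section 4 states and proves the theorem, and Section 5 comments on its scope.

## 2 Markov Decision Processes

As in [2], there is a finite set $X$ of states, and each state $x$ has a finite nonempty set $A(x)$ of actions. Action $a$ in state $x$ costs $k(x,a)$ and leads to state $y$ with probability $p(x,a,y)$. Costs are discounted by a factor $0<\gamma<1$. We write $\|\cdot\|$ for the maximum norm.

A strategy chooses each action, possibly at random, on the basis of the past. It generates a trajectory $x_0,a_0,x_1,a_1,\dots$ with costs $k_t=k(x_t,a_t)$. The histories just before and just after the choice of $a_t$ are

$$\mathcal H_t=\sigma(x_0,a_0,\dots,x_t),\qquad \mathcal G_t=\sigma(x_0,a_0,\dots,x_t,a_t),$$

and $P(x_{t+1}=y\mid\mathcal G_t)=p(x_t,a_t,y)$.

Let $V^*(x)$ be the least expected discounted cost from state $x$, and put

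$$Q^*(x,a)=k(x,a)+\gamma\sum_y p(x,a,y)V^*(y).$$

Bellman's optimality equation states that $V^*(x)=\min_a Q^*(x,a)$, and a stationary policy is optimal exactly when it picks a minimizing action in every state [5, Section 6.2]. By the definition of $Q^*$, every strategy satisfies

$$E[\,k_t+\gamma V^*(x_{t+1})\mid\mathcal G_t\,]=Q^*(x_t,a_t). \tag{1}$$

For a set $S$ of times, denote the average of a sequence $Z_t$ over the times in $S$ before $T$ by

$$\langle Z_t\rangle_{S,T}=\frac{1}{|S\cap[0,T)|}\sum_{t\in S,\ t<T}Z_t .$$

The following classical law of large numbers is our only probabilistic tool. Its proof uses two textbook facts [14, Chapter 12]. A martingale with bounded second moments converges with probability 1. If $\sum_n z_n/n$ converges, then $(z_1+\dots+z_n)/n\to0$ (Kronecker's lemma).

**Lemma** – *Let $(\mathcal F_t)$ be a filtration, and let $S$ be a random set of times with $\{t\in S\}\in\mathcal F_t$ for all $t$. Let $Z_t$ be $\mathcal F_{t+1}$-measurable, with $|Z_t|\le C$ for a constant $C$. Then, with probability 1, either $S$ is finite or*

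$$\big\langle Z_t-E[Z_t\mid\mathcal F_t]\big\rangle_{S,T}\to0\qquad\text{as }T\to\infty .$$

**Proof** – Put $\xi_t=Z_t-E[Z_t\mid\mathcal F_t]$. Let $w_t=1/n$ if $t$ is the $n$th element of $S$, and $w_t=0$ if $t\notin S$. Since $w_t$ is $\mathcal F_t$-measurable, the partial sums of $\sum_t w_t\xi_t$ form a martingale. Its increments are orthogonal, so its second moments are at most $4C^2\sum_n n^{-2}$. The series therefore converges with probability 1. When $S=\{t_1<t_2<\cdots\}$ is infinite, the series is $\sum_n\xi_{t_n}/n$, and Kronecker's lemma gives the claim. ∎

## 3 Watkins' Q-Learning

Q-learning [13] keeps a table $Q_t(x,a)$ of estimates of $Q^*(x,a)$, beginning with an arbitrary fixed table $Q_0$. Write $V_t(x)=\min_aQ_t(x,a)$. The *greedy policy* at time $t$ picks a minimizing action in each state, with ties broken in a fixed order.

Let $S_{x,a}$ be the set of times at which $(x_t,a_t)=(x,a)$, and let $N_t(x,a)$ be the number of these times before $t$. After the transition at time $t$, the entry just used is replaced by

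$$Q_{t+1}(x_t,a_t)=(1-\beta_t)\,Q_t(x_t,a_t)+\beta_t\big(k_t+\gamma V_t(x_{t+1})\big),\qquad \beta_t=\frac1{1+N_t(x_t,a_t)},$$

and the other entries stay as they are.

Each update adds its target $k_t+\gamma V_t(x_{t+1})$ to the product $N_tQ_t$ at the entry used. So once a pair has been tried, its entry is the average of its past targets:

$$Q_T(x,a)=\big\langle k_t+\gamma V_t(x_{t+1})\big\rangle_{S_{x,a},\,T}. \tag{2}$$

The tables are also bounded. Let $B=\max\{\|Q_0\|,\ \|k\|/(1-\gamma)\}$. If $\|Q_t\|\le B$, then the target has magnitude at most $\|k\|+\gamma B\le B$, so $\|Q_{t+1}\|\le B$.

## 4 Universal On-line Q-Learning

We first recall the performance criterion of [2]. Let $S_x$ be the set of times at which $x_t=x$, and let

$$v_t=\sum_{j\ge0}\gamma^jk_{t+j}$$

be the cost-to-go actually incurred from time $t$. The control is *asymptotically optimal on average for state $x$* if $\langle v_t\rangle_{S_x,T}\to V^*(x)$ as $T\to\infty$.

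Our mixed strategy updates the table at every step as in Section 3. At time $t$ it draws $a_t$ uniformly from $A(x_t)$ with probability

$$\varepsilon_t=\frac{1}{1+\min_{x,a}N_t(x,a)},$$

and otherwise it follows the greedy policy. Thus the rate of exploration tends to zero if and only if every pair is tried infinitely often.

**Theorem** – *Assume that some stationary policy makes $X$ a single recurrent class. Then, from any initial state and table, the mixed nonstationary strategy above has the following properties with probability 1:*

1. *Q-learning finds an optimal policy: $Q_t\to Q^*$, and the greedy policy is optimal for all sufficiently large $t$.*
2. *Every state is visited infinitely often, and the control is asymptotically optimal on average for every state.*

This contains the theorem of [2], where the second property is asserted only for states of nonzero stationary probability under the optimal policy.

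**Proof** – We apply the Lemma to countably many choices of $S$ and $Z_t$, all specified in advance. We discard the union of their exceptional null sets and argue along any remaining trajectory.

**Step 1. Every Pair is Tried Infinitely Often** – Suppose not. Then along this trajectory $\varepsilon_t\ge\varepsilon$ for some $\varepsilon>0$ and all $t$.

Let $x$ be a state visited infinitely often, and take any $a$ and $y$ with $p(x,a,y)>0$. Let $Z_t$ be the indicator of the event $\{a_t=a,\ x_{t+1}=y\}$. For $t\in S_x$,

$$E[Z_t\mid\mathcal H_t]\ \ge\ \frac{\varepsilon\,p(x,a,y)}{|A(x)|}\ >\ 0 .$$

The Lemma, with filtration $(\mathcal H_t)$, gives $\liminf_T\langle Z_t\rangle_{S_x,T}>0$. So the transition $(x,a,y)$ occurs infinitely often.

Thus, if a state is visited infinitely often, all its actions are tried infinitely often and all its possible successors are visited infinitely often. Some state is visited infinitely often because $X$ is finite, and by hypothesis every state can be reached from it. Hence every pair is tried infinitely often, a contradiction.

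It follows that all the sets $S_x$ and $S_{x,a}$ are infinite and that $\varepsilon_t\to0$.

**Step 2. The Table Converges** – Put $e_t=\|Q_t-Q^*\|$ and $L=\limsup_te_t$. The tables are bounded, so $L$ is finite. Fix a pair $(x,a)$. By (1) and the Lemma, with filtration $(\mathcal G_t)$,

$$\big\langle k_t+\gamma V^*(x_{t+1})\big\rangle_{S_{x,a},\,T}\to Q^*(x,a).$$

Taking minima over actions gives $\|V_t-V^*\|\le e_t$. So each term of this average differs from the corresponding term of (2) by at most $\gamma e_t$, and

$$\limsup_T|Q_T(x,a)-Q^*(x,a)|\ \le\ \gamma\limsup_T\,\langle e_t\rangle_{S_{x,a},\,T}\ \le\ \gamma L .$$

Maximizing over the finitely many pairs gives $L\le\gamma L$, so $L=0$.

Consequently, each of the finitely many strict inequalities between entries of $Q^*$ eventually holds for $Q_t$ as well. From then on the greedy policy is optimal. This proves the first property.

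**Step 3. The Observed Costs are Optimal on Average** – Consider the bounded, $\mathcal H_{t+1}$-measurable one-step errors

$$d_t=k_t+\gamma V^*(x_{t+1})-V^*(x_t).$$

Their discounted sum telescopes:

$$v_t-V^*(x_t)=\sum_{j\ge0}\gamma^jd_{t+j}. \tag{3}$$

By (1),

$$E[d_t\mid\mathcal H_t]=E[\,Q^*(x_t,a_t)-V^*(x_t)\mid\mathcal H_t\,].$$

Once the greedy policy is optimal, only the uniform draw contributes to the right side, which then lies between $0$ and $2\|Q^*\|\varepsilon_t$. Hence $E[d_t\mid\mathcal H_t]\to0$.

Fix a state $x$ and a lag $j\ge0$. A time $t$ belongs to the infinite set $S_x+j$ exactly when $t\ge j$ and $x_{t-j}=x$, and this event is in $\mathcal H_t$. The Lemma therefore gives

$$\langle d_{t+j}\rangle_{S_x,T}=\langle d_t\rangle_{S_x+j,\ T+j}\to0\qquad\text{as }T\to\infty .$$

Now average (3) over the visits to $x$:

$$\langle v_t\rangle_{S_x,T}-V^*(x)=\sum_{j\ge0}\gamma^j\,\langle d_{t+j}\rangle_{S_x,T}.$$

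The $j$th term tends to zero and has magnitude at most $\gamma^j(\|k\|+2\|V^*\|)$. By dominated convergence the sum tends to zero. This proves the second property. ∎

## 5 Discussion

Three choices keep the proof short. Tying the exploration rate to the least-tried pair means that any failure of exploration would keep the rate bounded away from zero, so no hitting times need to be estimated. Harmonic step sizes make each entry an average, which reduces convergence to the inequality $L\le\gamma L$. Treating one lag at a time removes the need to analyze the dependence between overlapping costs $v_t$.

The Lemma allows $S$ to be arbitrarily sparse, and this is why every state is covered. Under the block strategy of [2], a state that the optimal policy avoids may be seen mainly during runs of random actions, so the costs observed after it need not be optimal. Here the decision to explore is made afresh at each step. A late visit to such a state is very likely to be followed by a long run of optimal actions. The argument also needs no special treatment of ties, periodicity, or optimal policies with several recurrent classes.

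The hypothesis was used only to ensure that each state can be reached from every other by some sequence of actions. The theorem therefore holds for all communicating processes. Moreover, the same strategy serves for all of them, since it requires no cover time or other information about the transition probabilities.

The proof gives no rate of convergence, and none is asserted in [2]. Rates are known for other strategies [8], but they require care, because an exploration rate that decays too quickly with time can leave some states visited only finitely often [1]. It would be interesting to know how fast the averages of the observed costs can converge at the rarely visited states.

## References

[1] A. Al Marjani, A. Garivier, and A. Proutiere. Navigating to the best policy in Markov decision processes. arXiv:2106.02847, 2021.

[2] G. Cybenko, R. Gray, and K. Moizumi. Q-Learning: A tutorial and extensions. Presented at *Mathematics of Artificial Neural Networks*, Oxford University, July 1995.

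[3] A.D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, 2023.

[4] P. Mandl. Estimation and control in Markov chains. *Advances in Applied Probability*, 6:40–60, 1974.

[5] M.L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, New York, 1994.

[6] M.T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

[7] M. Schäl. Estimation and control in discounted stochastic dynamic programming. *Stochastics*, 20:51–71, 1987.

[8] R. Singh, S. Chandak, E. Moulines, V.S. Borkar, and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

[9] S. Singh, T. Jaakkola, M.L. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308, 2000.

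[10] R.S. Sutton and A.G. Barto. *Reinforcement Learning: An Introduction.* Second edition, MIT Press, Cambridge, MA, 2018.

[11] C. Szepesvári and M.L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11:2017–2060, 1999.

[12] J.N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[13] C.J.C.H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

[14] D. Williams. *Probability with Martingales.* Cambridge University Press, Cambridge, 1991.
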